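# The sharp threshold for dimension-free convergence of the Jacobian augmented Lagrangian method with logarithmic-quadratic proximal regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the augmented Lagrangian method with full Jacobian decomposition and logarithmic-quadratic proximal (LQP) regularization, proposed by Li and Yuan for separable convex programs with $l$ linear constraints and nonnegative variables. Their analysis allows a relaxation factor $\gamma\in(0,2)$ and a logarithmic weight $\mu\in(0,1)$. We ask for which $\gamma\in(0,2)$ and $\mu>0$ the method has guarantees that do not depend on the size of the problem, and we show that the exact condition is $\mu(\gamma-1)\le 1$. We assume that a saddle point exists and that the proximal coefficients satisfy, with a fixed margin, the $\mu$-independent condition known for quadratic regularization. If $\mu(\gamma-1)\le1$, the distance to a saddle point grows by at most a constant factor and the squared step length is $O(1/t)$, with constants independent of the data and the dimension. If $\mu(\gamma-1)>1$, the method still converges, but for large $l$ the worst-case constants in both estimates are $\exp(\Theta(\kappa l))$, where $\kappa=\mu/(1+\mu)-1/\gamma$. The lower bound is attained by ill-conditioned linear feasibility problems. No rank, smoothness or interiority assumption is used.

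**2010 Mathematics Subject Classification.** 90C25, 90C33, 65K05.

**Keywords.** convex programming, augmented Lagrangian method, Jacobian decomposition, logarithmic-quadratic proximal, convergence rate, lower bound.

## 1. Introduction

Let $\theta_i:\Re^{n_i}\to\Re$ be convex, $A_i\in\Re^{l\times n_i}$ and $b\in\Re^l$, with $l\ge1$. We are concerned with the model

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ \ x_i\in\Re^{n_i}_+,\ i=1,\dots,m\Big\}.\tag{1.1}$$

Write $x=(x_1,\dots,x_m)\in\Re^n$, $A=(A_1,\dots,A_m)$ and $\theta(x)=\sum_i\theta_i(x_i)$. We assume that the set $\Omega^*$ of saddle points of $\theta(x)-\lambda^T(Ax-b)$ on $\Re^n_+\times\Re^l$ is nonempty. For $\beta>0$, the augmented Lagrangian is

$$\mathcal L_\beta(x,\lambda)=\theta(x)-\lambda^T(Ax-b)+\tfrac\beta2\|Ax-b\|^2 .$$

Splitting the augmented Lagrangian method (ALM) in the Jacobian way produces parallel subproblems, but the resulting scheme may diverge [6]. Quadratic proximal terms restore convergence [5, 8]. He, Ma and Yuan [7] showed that, for a multiplier relaxation factor $\gamma\in(0,2)$, the terms $\frac{s\beta}{2}\|A_i(x_i-x_i^k)\|^2$ suffice when $s>(2+\gamma)m/4-1$.

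The logarithmic-quadratic proximal (LQP) distance $d$ of Auslender, Teboulle and Ben-Tiba [3], recalled in (2.1), also keeps the iterates positive. It was combined with two-block splitting in [2, 4, 14]. Li and Yuan [10] combined it with the full Jacobian decomposition:

$$\begin{cases}x_i^{k}:=\operatorname{argmin}\big\{\mathcal L_\beta(x_1^{k-1},\dots,x_i,\dots,x_m^{k-1},\lambda^{k-1})+r_i\,d(x_i,x_i^{k-1})\big\},\quad i=1,\dots,m,\\[2pt] \lambda^{k}:=\lambda^{k-1}-\gamma\beta(Ax^{k}-b).\end{cases}\tag{1.2}$$

Let $\mu$ be the weight of the logarithmic part of $d$. They proved convergence of $w^k=(x^k,\lambda^k)$ for

$$\gamma\in(0,2),\qquad \mu\in(0,1),\qquad r_i>\frac{(m-1)\beta}{1-\mu}\lambda_{\max}(A_i^TA_i).\tag{1.3}$$

Under (1.3) the iterates are Fejér monotone, so they stay in a ball fixed by the starting point, whatever the dimension. The non-ergodic $O(1/t)$ rate in [10] requires in addition a small $\mu$ and full column rank of $A$.

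Li and Yuan point out that the LQP term preserves the whole range $(0,2)$ for $\gamma$ [10, Remark 3.3]. In (1.3) the ranges of $\mu$ and $\gamma$ are indeed unrelated. The bound on $\mu$ is inherited from [3], and the wider class of regularizations in [12] likewise requires the quadratic part to dominate. It is natural to ask whether the two parameters really are independent. *For which pairs $(\mu,\gamma)$ does (1.2) have dimension-free guarantees, and what happens for the other pairs?* We have not found this question in the literature.

The answer depends on the sign of

$$\kappa:=\frac{\mu}{1+\mu}-\frac1\gamma=\frac{\mu(\gamma-1)-1}{\gamma(1+\mu)}.\tag{1.4}$$

We allow every $\mu>0$ and $\gamma\in(0,2)$, and we replace the condition on $r_i$ by (2.4) below, which corresponds to that of [7] and does not involve $\mu$. In a natural norm $\|\cdot\|_Q$, we prove that

$$\|w^t-w^*\|_Q+\sqrt t\,\|w^t-w^{t-1}\|_Q\le C\,e^{C\kappa_+l}\,\|w^0-w^*\|_Q\qquad\forall\,w^*\in\Omega^*,\ t\ge1,$$

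where $\kappa_+=\max\{\kappa,0\}$ and $C$ depends only on $\mu$, $\gamma$ and the margin in (2.4). We also prove that, when $\kappa>0$, a factor exponential in $\kappa l$ is unavoidable for each of the two terms on the left. Thus the boundary is the hyperbola $\mu(\gamma-1)=1$, and the hyperbola itself belongs to the dimension-free side. For $\gamma\le1$ no bound on $\mu$ is needed. For the value $\gamma=1.9$ used in the experiments of [10], the threshold is $\mu=10/9$.

Fejér monotonicity is not available in this range. In its place we use a decreasing measure of the step length, a balance between primal and dual steps, and a count of the time scales on which the iterates can oscillate. Several ingredients have precedents:

- Comparing consecutive optimality conditions is the device of He and Yuan [9], and our treatment of the indefinite quadratic term is in the spirit of [7].
- We read the basic LQP inequality of [3] as a relative error condition in the sense of [13].
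- Lemma 4.1 is a discrete relative of an inequality of Lions and Villani [11].
- Lemma 5.2 uses the familiar trace bound for nearly orthogonal families; see [1].

Section 2 collects preliminaries, and Section 3 gives the basic estimates. The dimension-free bound is proved in Section 4, the general upper bound in Section 5, and the lower bound in Section 6. Section 7 concludes.

## 2. Preliminaries

### 2.1. The LQP Regularization

For $\mu>0$ and a positive vector $x$, set

$$d(x',x):=\sum_j\Big[\tfrac12(x'_j-x_j)^2+\mu\Big(x_j^2\log\frac{x_j}{x'_j}+x'_jx_j-x_j^2\Big)\Big]\tag{2.1}$$

if $x'$ is positive, and $d(x',x):=+\infty$ otherwise. This function is homogeneous of degree two. As a function of $x'$, it is strongly convex and tends to $+\infty$ at the boundary of the orthant. Its partial derivatives are $(x'_j-x_j)+\mu\psi(x_j,x'_j)$, where

$$\psi(a,c):=\frac{a(c-a)}{c}=(c-a)-\frac{(c-a)^2}{c}.\tag{2.2}$$

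The next inequality involves only the logarithmic part of $d$. For this reason it can be used for every $\mu$.

**Lemma 2.1.** *Let $V(a,c):=(c-a)^2\min\{a/c,\,3\}$. For all $a,y,c>0$,*

$$2(c-y)\big[\psi(y,c)-\psi(a,y)\big]\ge V(y,c)-V(a,y).\tag{2.3}$$

**Proof.** By homogeneity we may take $y=1$. Since $V(1,c)\le(c-1)^2/c=(c-1)\psi(1,c)$, it suffices to show that

$$\Lambda:=\frac{(c-1)^2}{c}-2a(1-a)(c-1)+(1-a)^2\min\{a,3\}\ge0 .$$

If $a\ge3$, the middle term is at least $-2a(a-1)\ge-3(a-1)^2$, so $\Lambda\ge0$. If $a\le3$, expanding and using $a(3-a)^2+(1-a)^2(4-a)=4$ gives

$$c\Lambda=\Big[1-c+\tfrac12a(1-a)(3-a)c\Big]^2+\tfrac14a(1-a)^4(4-a)c^2\ge0.\qquad\blacksquare$$

### 2.2. Some Notations

Throughout, $\mu>0$, $\gamma\in(0,2)$ and $\tau>(2+\gamma)/4$ are fixed, and we assume that

$$r_i>0,\qquad r_i\ge(\tau m-1)\beta\,\lambda_{\max}(A_i^TA_i),\qquad i=1,\dots,m.\tag{2.4}$$

Condition (1.3) implies (2.4) with $\tau=1$. Define

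$$R:=\operatorname{diag}(r_1I_{n_1},\dots,r_mI_{n_m}),\qquad B:=\beta\operatorname{diag}(A_1^TA_1,\dots,A_m^TA_m),$$

$$P:=R+B,\qquad D:=\mu R,\qquad Q:=\operatorname{diag}\Big(P+D,\ \frac1{\gamma\beta}I_l\Big).$$

We write $\langle w,w'\rangle_Q=w^TQw'$ and $\|w\|_Q^2=w^TQw$, and similarly for other matrices. The Cauchy–Schwarz inequality gives $\beta A^TA\preceq mB$. Hence

$$\tau\beta A^TA\preceq P,\qquad D\preceq\mu P.\tag{2.5}$$

The letter $C$ denotes positive constants that may change from line to line. They depend only on $(\mu,\gamma,\tau)$, and they can be chosen uniformly on compact sets of admissible triples. In particular, they do not depend on $m,n,l,\beta,r_i$ or the data of (1.1).

## 3. The Scheme with an Arbitrary Logarithmic Weight

Start from any $w^0\in\Re^n_{++}\times\Re^l$. Each subproblem in (1.2) has a unique solution, and this solution is positive.

Fix $w^*=(x^*,\lambda^*)\in\Omega^*$. Replace $\theta(x)$ by $\theta(x)-\theta(x^*)-(\lambda^*)^T(Ax-b)$ and $\lambda^k$ by $\lambda^k-\lambda^*$. This leaves (1.2) unchanged, so in the proofs we assume

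$$\lambda^*=0,\qquad \theta(x^*)=0,\qquad\theta\ge0\ \text{ on }\Re^n_+ .$$

Set $z^k:=w^k-w^*$ and $e^k:=Ax^k-b$. For $k\ge1$, set

$$u^k:=x^k-x^{k-1},\qquad v^k:=w^k-w^{k-1}=(u^k,-\gamma\beta e^k),\qquad h^k:=(\gamma-1)\beta e^k+\beta Au^k .$$

Let $s^k$ be the vector with entries $(u^k_j)^2/x^k_j$, where $j$ runs over the scalar coordinates. Then

$$Au^k=e^k-e^{k-1},\qquad \lambda^k+h^k=\lambda^{k-1}-\beta e^{k-1},\qquad \|h^k\|\le C\sqrt\beta\,\|v^k\|_Q .$$

By (2.2), the optimality conditions of the subproblems say that

$$\xi^k:=A^T(\lambda^k+h^k)-(P+D)u^k+Ds^k\in\partial\theta(x^k).\tag{3.1}$$

Moreover $s^k\ge0$, so

$$\langle Ds^k,x^k-x\rangle\le\|u^k\|_D^2\qquad\forall\,x\in\Re^n_+,\tag{3.2}$$

with equality at $x=0$.

**Remark 3.1.** The vector $Ds^k\ge0$ acts as a multiplier for the constraint $x\ge0$, and its complementarity gap is $\|u^k\|_D^2$. Hence $\|v^k\|_Q$ controls all the Karush–Kuhn–Tucker residuals at $(x^k,\lambda^k+h^k)$.

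**Lemma 3.2.** *There is a constant $K=K(\mu,\gamma,\tau)$ such that, for all $i,j,k\ge1$,*

$$\theta(x^k)+\langle v^k,z^k\rangle_Q\le\|u^k\|_D^2+\langle h^k,e^k\rangle\le K\|v^k\|_Q^2,\tag{3.3}$$

$$\langle v^i-v^j,z^i-z^j\rangle_Q\le K\big(\|v^i\|_Q^2+\|v^j\|_Q^2\big),\tag{3.4}$$

*and $\|v^1\|_Q\le K\|z^0\|_Q$. If $\theta\equiv0$ and $w^*=0$, the first inequality in (3.3) is an equality.*

**Proof.** By convexity, (3.1) and (3.2),

$$\theta(x^k)\le\langle\xi^k,x^k-x^*\rangle\le\langle\lambda^k+h^k,e^k\rangle-\langle u^k,x^k-x^*\rangle_{P+D}+\|u^k\|_D^2.\tag{3.5}$$

Since $\langle v^k,z^k\rangle_Q=\langle u^k,x^k-x^*\rangle_{P+D}-\langle e^k,\lambda^k\rangle$, this gives (3.3), including the case of equality.

In the same way, $\langle\xi^i-\xi^j,x^i-x^j\rangle\ge0$ and two applications of (3.2) give

$$\langle v^i-v^j,z^i-z^j\rangle_Q\le\|u^i\|_D^2+\|u^j\|_D^2+\langle h^i-h^j,e^i-e^j\rangle,$$

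which implies (3.4).

Finally, (3.5) with $k=1$ and $\theta(x^1)\ge0$ yield

$$\|u^1\|_P^2\le\langle\lambda^0-\beta e^0,\,e^0+Au^1\rangle-\langle u^1,x^0-x^*\rangle_{P+D}\le C\|z^0\|_Q\big(\|z^0\|_Q+\|u^1\|_P\big).$$

So $\|u^1\|_P\le C\|z^0\|_Q$. The bound on $v^1$ follows from $e^1=e^0+Au^1$ and (2.5). ■

Next we introduce a decreasing measure of the step length:

$$E_k:=\|u^k\|_P^2-\frac{\gamma\beta}{2}\|Au^k\|^2+\gamma\beta\|e^k\|^2+V_k,\qquad V_k:=\sum_jD_{jj}V(x_j^{k-1},x_j^k).$$

**Lemma 3.3.** *For $k\ge1$,*

$$C^{-1}\|v^k\|_Q^2\le E_k\le C\|v^k\|_Q^2,\qquad E_{k+1}\le E_k-C^{-1}\|v^{k+1}-v^k\|_Q^2 .$$

**Proof.** The first assertion follows from (2.5), $\gamma/2<\tau$ and $0\le V_k\le3\|u^k\|_D^2$.

Put $\delta:=u^{k+1}-u^k$. The vector $\lambda^{k}+h^{k}$ changes by $-\gamma\beta e^k-\beta Au^k$ from step $k$ to step $k+1$. The entries of $u^k-s^k$ are $\psi(x_j^{k-1},x_j^k)$. Therefore $2\langle\xi^{k+1}-\xi^k,u^{k+1}\rangle\ge0$ and Lemma 2.1 give

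$$V_{k+1}-V_k+2\langle\delta,u^{k+1}\rangle_P+2\gamma\beta\langle e^k,Au^{k+1}\rangle+2\beta\langle Au^k,Au^{k+1}\rangle\le0 .$$

We substitute the three identities

$$2\langle\delta,u^{k+1}\rangle_P=\|u^{k+1}\|_P^2-\|u^k\|_P^2+\|\delta\|_P^2,$$

$$2\langle e^k,Au^{k+1}\rangle=\|e^{k+1}\|^2-\|e^k\|^2-\|Au^{k+1}\|^2,$$

$$2\langle a',a\rangle-\gamma\|a\|^2=-\tfrac\gamma2\big(\|a\|^2-\|a'\|^2\big)-\tfrac{2+\gamma}4\|a-a'\|^2+\tfrac{2-\gamma}4\|a+a'\|^2,$$

the last with $a=Au^{k+1}$ and $a'=Au^k$. By (2.5), the result is

$$E_{k+1}\le E_k-\Big(1-\frac{2+\gamma}{4\tau}\Big)\|\delta\|_P^2-\frac{2-\gamma}{4}\beta\|A(u^{k+1}+u^k)\|^2 .$$

Since $2Au^{k+1}=A(u^{k+1}+u^k)+A\delta$, the two subtracted terms together control

$$\|v^{k+1}-v^k\|_Q^2=\|\delta\|_{P+D}^2+\gamma\beta\|Au^{k+1}\|^2.\qquad\blacksquare$$

In particular, for every $N\ge1$,

$$\sup_{k\ge N}\|v^k\|_Q^2+\sum_{k\ge N}\|v^{k+1}-v^k\|_Q^2+\beta\sum_{k>N}\|Au^k\|^2\le CE_N.\tag{3.6}$$

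We will use summation by parts in the following form. Given $N$, let $g^N:=-v^{N+1}$, $g^{2N}:=v^{2N}$, and $g^j:=v^j-v^{j+1}$ for $N<j<2N$. For every bilinear form $\mathcal A$,

$$\sum_{j=N+1}^{2N}\mathcal A(v^j,v^j)=\sum_{j=N}^{2N}\mathcal A(z^j,g^j).\tag{3.7}$$

By (3.6), $\sum_j\|g^j\|_Q^2\le CE_N$, and hence $\sum_j\|g^j\|_Q\le C\sqrt{NE_N}$.

**Lemma 3.4.** *Let $M_t:=\max_{0\le k\le t}\|z^k\|_Q$. For $t\ge N\ge1$,*

$$tE_t\le CM_t^2,\qquad M_t^2\le C\,(t/N)\,M_N^2 .$$

**Proof.** Take $\mathcal A=\langle\cdot,\cdot\rangle_Q$ in (3.7). As $E_k$ is nonincreasing, we get $2NE_{2N}\le CM_{2N}\sqrt{NE_N}$. Also $E_1\le CM_0^2$. Induction gives the first estimate when $t$ is a power of two, and monotonicity extends it to all $t$.

By (3.3),

$$\|z^k\|_Q^2\le\|z^{k-1}\|_Q^2+2K\|v^k\|_Q^2.\tag{3.8}$$

Hence $M_t^2\le M_N^2+CtE_N$, and the second estimate follows from the first. ■

If $z^0=0$, the sequence is constant, so we assume $z^0\ne0$. For $p\ge0$, put

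$$I_p:=\{k:2^p<k\le2^{p+1}\},\qquad \rho_p:=M_{2^p}.$$

We have shown that $\rho_0\le C\|z^0\|_Q$ and, for $q\ge p$,

$$E_{2^p}\le C2^{-p}\rho_p^2,\qquad M_{2^{p+1}+1}\le C\rho_p,\qquad \rho_p\le\rho_q\le C2^{(q-p)/2}\rho_p.\tag{3.9}$$

## 4. Dimension-free Bounds

The logarithmic term can push the iterates away from a solution, while the multiplier step pulls them back. To compare the two effects, we show that the primal steps cannot carry more energy than the dual steps, up to a summable error. We first bound the cubic terms created by $s^k$.

**Lemma 4.1.** *Let $\chi_j^k:=\max\{u_j^k,-u_j^{k+1},0\}/x_j^k$ and $X_k:=\sum_jD_{jj}\chi_j^k(u_j^k)^2$. Then $\langle Ds^k,u^k\rangle\le X_k$ and $-\langle Ds^k,u^{k+1}\rangle\le X_k$. Moreover, for $N\ge1$,*

$$\sum_{k=N+1}^{2N}X_k\le CN^{2/3}E_N .$$

**Proof.** The first two inequalities follow from the definition of $s^k$. Fix a scalar coordinate and drop its index. Positivity of the iterates gives $\chi^k\le1$.

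Let $L:=\lceil N^{1/3}\rceil$. For $k\ge N+L$, set $\omega_k:=\sum_{i=k-L}^{k+L-1}|u^{i+1}-u^i|$. Then $|u^i-u^k|\le\omega_k$ whenever $|i-k|\le L$. Since $x^{k-L}$ and $x^{k+L}$ are positive,

$$x^k>L\big(|u^k|-\omega_k\big).$$

If $|u^k|>2\omega_k$, then $x^k>L|u^k|/2$ and $|u^{k+1}|\le\frac32|u^k|$, so $\chi^k\le3/L$. In either case,

$$\chi^k(u^k)^2\le\frac3L(u^k)^2+4\omega_k^2 .$$

By the Cauchy–Schwarz inequality, $\sum_{k\ge N+L}\omega_k^2\le4L^2\sum_{i\ge N}(u^{i+1}-u^i)^2$. For $N<k<N+L$ we use $\chi^k\le1$. Summing over the coordinates with weights $D_{jj}$ and applying (3.6) gives the bound $C(N/L+L^2+L)E_N$. ■

**Lemma 4.2.** *Let $N=2^p\le t\le2N$, and let all sums run over $N<k\le t$. Then*

$$\sum\|u^k\|_{P+D}^2\le\gamma\beta\sum\|e^k\|^2+C2^{-p/3}\rho_p^2,\tag{4.1}$$

$$\|z^t\|_Q^2-\|z^N\|_Q^2\le\sum\Big(2\kappa\|u^k\|_{R+D}^2-\frac2\gamma\|u^k\|_B^2\Big)+C2^{-p/3}\rho_p^2.\tag{4.2}$$

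*If $\theta\equiv0$ and $w^*=0$, the reverse inequalities also hold, with $C$ replaced by $-C$.*

**Proof.** Call a quantity negligible if its modulus is at most $C2^{-p/3}\rho_p^2$. By (3.3), (3.6) and (3.9), each of $\|v^k\|_Q^2$, $\langle\lambda^k,e^k\rangle$ and $\theta(x^k)$ is negligible for $N\le k\le2N+1$. The sums of

$$\beta\|e^k\|\|Au^k\|,\qquad\|h^k\|\|Au^k\|,\qquad\|h^k\|\|Au^{k+1}\|$$

are at most $C\sqrt N E_N$, so they are negligible. By Lemma 4.1, so is $\sum X_k$.

The multiplier update gives

$$\langle\lambda^k,Au^k\rangle=\langle\lambda^k,e^k\rangle-\langle\lambda^{k-1},e^{k-1}\rangle+\gamma\beta\langle e^k,e^k-Au^k\rangle,$$

$$\langle\lambda^k,Au^{k+1}\rangle=\langle\lambda^{k+1},e^{k+1}\rangle-\langle\lambda^k,e^k\rangle+\gamma\beta\|e^{k+1}\|^2 .$$

Hence both $\sum\langle\lambda^k+h^k,Au^k\rangle$ and $\sum\langle\lambda^k+h^k,Au^{k+1}\rangle$ differ from $\gamma\beta\sum\|e^k\|^2$ by negligible quantities.

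By convexity, $\theta(x^k)-\theta(x^{k-1})\le\langle\xi^k,u^k\rangle$. With (3.1), this gives

$$\|u^k\|_{P+D}^2\le\theta(x^{k-1})-\theta(x^k)+\langle\lambda^k+h^k,Au^k\rangle+X_k .$$

Summing proves (4.1). If $\theta\equiv0$, then $\xi^k=0$, and pairing (3.1) with $u^{k+1}$ gives

$$\langle\lambda^k+h^k,Au^{k+1}\rangle\le\tfrac12\big(\|u^k\|_{P+D}^2+\|u^{k+1}\|_{P+D}^2\big)+X_k .$$

Summing proves the reverse of (4.1).

Next, $\|z^k\|_Q^2-\|z^{k-1}\|_Q^2=2\langle v^k,z^k\rangle_Q-\|v^k\|_Q^2$. So (3.3) yields

$$\|z^k\|_Q^2-\|z^{k-1}\|_Q^2\le\|u^k\|_D^2-\|u^k\|_P^2-(2-\gamma)\beta\|e^k\|^2+2\beta\langle Au^k,e^k\rangle,$$

with equality when $\theta\equiv0$ and $w^*=0$. We sum this and eliminate $\sum\|e^k\|^2$ by (4.1) or its reverse. The identity

$$D-P-\frac{2-\gamma}{\gamma}(P+D)=2\kappa(R+D)-\frac2\gamma B$$

then gives (4.2) and its reverse. ■

Since $R+D\preceq P+D$, maximizing over $t$ in (4.2) gives

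$$\rho_{p+1}^2\le\big(1+C2^{-p/3}\big)\rho_p^2+2\kappa_+\sum_{k\in I_p}\|v^k\|_Q^2.\tag{4.3}$$

**Theorem 4.3.** *Let $\mu>0$ and $\gamma\in(0,2)$ satisfy $\mu(\gamma-1)\le1$, and let (2.4) hold with $\tau>(2+\gamma)/4$. Then, for all $w^*\in\Omega^*$ and $t\ge1$, the iterates of (1.2) satisfy*

$$\|w^t-w^*\|_Q+\sqrt t\,\|w^t-w^{t-1}\|_Q\le C\|w^0-w^*\|_Q .$$

**Proof.** Here $\kappa_+=0$, and $\prod_p(1+C2^{-p/3})$ is finite. So (4.3) gives $M_t\le C\|z^0\|_Q$. Lemmas 3.3 and 3.4 give the bound on the step. ■

## 5. Convergence and the General Upper Bound

For $\kappa>0$, inequality (4.3) allows growth by a constant factor on each block $I_p$. We show that only about $l$ blocks can contribute. Define positive semidefinite operators on the space with inner product $\langle\cdot,\cdot\rangle_Q$ by

$$G_pw:=\rho_p^{-2}\sum_{k\in I_p}\langle v^k,w\rangle_Q\,v^k,\qquad \eta_p:=\operatorname{tr}G_p=\rho_p^{-2}\sum_{k\in I_p}\|v^k\|_Q^2 .$$

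By (3.9), $\eta_p\le C$. The next lemma says that steps taken on well separated, late blocks are nearly orthogonal.

**Lemma 5.1.** *For $q\ge p\ge0$,*

$$\operatorname{tr}(G_pG_q)\le C\big(2^{-p/4}+2^{-(q-p)/4}\big).$$

**Proof.** In this proof all norms and inner products are those of $Q$. Let

$$\alpha_k:=K\|v^k\|^2-\langle v^k,z^k\rangle .$$

Then $\alpha_k\ge0$ by (3.3), and (3.4) becomes

$$\langle v^i,z^j\rangle+\langle v^j,z^i\rangle\ge-\alpha_i-\alpha_j.\tag{5.1}$$

Let $\bar I_q:=I_q\cup\{2^q\}$. By (3.9), $\alpha_j\le C2^{-q/2}\rho_q^2$ for $j\in\bar I_q$. Also $-\langle v^k,z^k\rangle\le\frac12(\|z^{k-1}\|^2-\|z^k\|^2)$. Therefore

$$\sum_{j\in\bar I_q}\alpha_j\le C\rho_q^2,\qquad\sum_{j\in\bar I_q}\alpha_j^2\le C2^{-q/2}\rho_q^4.\tag{5.2}$$

Fix $j\in\bar I_q$. The sum $\sum_{i\in I_p}\langle v^i,z^j\rangle$ telescopes, so it is at most $C\rho_p\rho_q$. By (5.1), the negative part of its $i$-th term is at most $\alpha_i+\alpha_j+\|v^j\|\|z^i\|$. Using (3.9) and (5.2), we obtain

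$$\sum_{i\in I_p}|\langle v^i,z^j\rangle|\le C\rho_p\rho_q\big(1+2^{p-q/2}\big)+2^{p+1}\alpha_j.\tag{5.3}$$

Now apply (3.7) with $N=2^q$ and $\mathcal A(w,w')=\langle v^i,w\rangle\langle v^i,w'\rangle$. We have

$$\|v^i\|\le C2^{-p/2}\rho_p\ \ (i\in I_p),\qquad\sum_j\|g^j\|\le C\rho_q,\qquad\sum_j\|g^j\|\alpha_j\le C2^{-3q/4}\rho_q^3,$$

the last by (5.2) and the Cauchy–Schwarz inequality. Together with (5.3), these give

$$\begin{aligned}\sum_{i\in I_p}\sum_{j\in I_q}\langle v^i,v^j\rangle^2&\le C2^{-p/2}\rho_p\sum_{j\in\bar I_q}\|g^j\|\sum_{i\in I_p}|\langle v^i,z^j\rangle|\\ &\le C\rho_p^2\rho_q^2\Big(2^{-p/2}+2^{-(q-p)/2}+2^{p/2-3q/4}\frac{\rho_q}{\rho_p}\Big).\end{aligned}$$

The left-hand side equals $\rho_p^2\rho_q^2\operatorname{tr}(G_pG_q)$. By (3.9), the last term in parentheses is at most $C2^{-q/4}$. ■

**Lemma 5.2.** *We have $\sum_{p\ge0}\sqrt{\eta_p}\le Cl$, and hence $\sum_{p\ge0}\eta_p\le Cl$.*

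**Proof.** Let $\Pi$ be the $Q$-orthogonal projector onto $\{0\}\times\Re^l$. By (4.1), there is a constant $C_1$ such that

$$\eta_p\le2\operatorname{tr}(\Pi G_p)+C_12^{-p/3}.$$

Given $\varepsilon>0$, let $J$ be any finite set of indices with $\eta_p\ge\varepsilon\ge2C_12^{-p/3}$. Put $Y:=\sum_{p\in J}G_p/\eta_p$. For $p\in J$ we have $\operatorname{tr}(\Pi G_p)\ge\eta_p/4$, so

$$|J|^2/16\le\big(\operatorname{tr}(\Pi Y)\big)^2\le l\operatorname{tr}(Y^2).$$

On the other hand, $\operatorname{tr}(G_pG_q)\le\eta_p\eta_q$. Combining this with Lemma 5.1 gives

$$\operatorname{tr}(Y^2)\le4|J|\sum_{i\ge0}\min\{1,\,C\varepsilon^{-2}2^{-i/4}\}\le C|J|\log(2+1/\varepsilon).$$

Thus $|J|\le Cl\log(2+1/\varepsilon)$. At most $C\log(2+1/\varepsilon)$ indices violate $\varepsilon\ge2C_12^{-p/3}$, so

$$\#\{p:\eta_p\ge\varepsilon\}\le Cl\log(2+1/\varepsilon).$$

Since $\eta_p\le C$, we conclude that $\sum_p\sqrt{\eta_p}=\int_0^{C}\#\{p:\eta_p\ge s^2\}\,ds\le Cl$. ■

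**Theorem 5.3.** *Let $\mu>0$ and $\gamma\in(0,2)$, and let (2.4) hold with $\tau>(2+\gamma)/4$. Then, for all $w^*\in\Omega^*$ and $t\ge1$, the iterates of (1.2) satisfy*

$$\|w^t-w^*\|_Q+\sqrt t\,\|w^t-w^{t-1}\|_Q\le C\exp\big(C\kappa_+\min\{l,\log t\}\big)\|w^0-w^*\|_Q.\tag{5.4}$$

*Moreover, $\{w^t\}$ converges to a point $w^\infty\in\Omega^*$, and $\|w^t-w^{t-1}\|_Q^2=o(1/t)$.*

**Proof.** By (4.3),

$$\rho_{p+1}^2\le\rho_p^2\exp\big(C2^{-p/3}+2\kappa_+\eta_p\big).$$

The sum of the first $p$ numbers $\eta_0,\dots,\eta_{p-1}$ is at most $C\min\{l,p\}$. Taking $p=\lceil\log_2t\rceil$ bounds $M_t$, and Lemmas 3.3 and 3.4 give (5.4).

In particular, $M_\infty:=\sup_tM_t$ is finite. Lemma 5.2 then gives

$$\sum_{k\ge1}\|v^k\|_Q^2\le ClM_\infty^2.\tag{5.5}$$

So the nonincreasing sequence $\{E_t\}$ is summable, and $E_t=o(1/t)$.

By (3.1) and (3.2), every $x\in\Re^n_+$ satisfies

$$\theta(x)\ge\theta(x^k)+\big\langle A^T(\lambda^k+h^k)-(P+D)u^k,\ x-x^k\big\rangle-\|u^k\|_D^2 .$$

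Since $u^k$, $e^k$ and $h^k$ tend to zero, every cluster point $w^\infty$ lies in $\Omega^*$. Inequality (3.8) holds for every saddle point, and its error terms are summable by (5.5). Hence $\|w^k-w^\infty\|_Q$ converges, and its limit must be zero. ■

## 6. An Exponential Lower Bound

We now show that the factor $e^{C\kappa l}$ reflects the actual behavior of the scheme. The example is a chain of constraints that act on well separated time scales. Each constraint starts an oscillation, and while that oscillation dies out, the norm of the iterate grows by a fixed factor.

**Theorem 6.1.** *Let $\mu>0$ and $\gamma\in(0,2)$ satisfy $\mu(\gamma-1)>1$. Let $\tau>(2+\gamma)/4$, $\beta>0$, $r_1,\dots,r_m>0$ and $l\ge1$ be given, together with block sizes such that $n_1+\dots+n_m=l+1$. Then there are a matrix $A\in\Re^{l\times(l+1)}$ satisfying (2.4) and a starting point $w^0$ with the following property. For $\theta\equiv0$ and $b=0$, so that $0\in\Omega^*$, the limit of (1.2) satisfies*

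$$\|w^\infty\|_Q\ge e^{\kappa l/80}\|w^0\|_Q.\tag{6.1}$$

*If in addition $\kappa l\ge C$, then*

$$\sup_{t\ge1}\sqrt t\,\|w^t-w^{t-1}\|_Q\ge e^{\kappa l/100}\|w^0\|_Q.\tag{6.2}$$

**Proof.** Multiply $x_i$ by $\sqrt{(1+\mu)r_i}$, divide $\lambda$ by $\sqrt{\gamma\beta}$, and multiply $A_i$ by $\sqrt{\gamma\beta/((1+\mu)r_i)}$. Since $d$ is homogeneous of degree two, this preserves the scheme, the $Q$-norm and (2.4). We may therefore assume

$$R+D=I,\qquad\gamma\beta=1,\qquad D=\nu I\quad\text{with }\nu:=\mu/(1+\mu).$$

We take $w^*=0$. Then (3.1) and the multiplier update read

$$(I+B)u^k=A^T(\lambda^k+h^k)+\nu s^k,\qquad\lambda^k-\lambda^{k-1}=-Ax^k.\tag{6.3}$$

*Step 1: the instance.* From now on, subscripts of $x$, $u$ and $s$ denote the scalar coordinates $0,\dots,l$. Let $f_0,\dots,f_l$ be the standard basis. Set $c_0:=f_0$ and

$$c_j:=\frac{c_{j-1}+f_j}{\sqrt2},\qquad a_j:=\frac{c_{j-1}-f_j}{\sqrt2},\qquad j=1,\dots,l .$$

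The vectors $a_1,\dots,a_j,c_j$ form an orthonormal basis of $\operatorname{span}\{f_0,\dots,f_j\}$. The entries $0,\dots,j$ of $c_j$ are positive, and $|a_j|=c_j$ entrywise.

For small $\varepsilon>0$, put $\varepsilon_j:=\varepsilon^{4^j}$ for $j\ge0$. Let the rows of $A$ be $\varepsilon_ja_j^T$, $j=1,\dots,l$. Take

$$x^0=f_0+\varepsilon(1,\dots,1)^T,\qquad\lambda^0=0 .$$

Let $T_j$ be the power of two in $[\varepsilon_j^{-3},2\varepsilon_j^{-3})$. Then $T_j\varepsilon_{j+1}\to0$ and $T_j^{-1/2}/\varepsilon_j\to0$ as $\varepsilon\to0$.

Below, $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$ with $l$ and the parameters fixed, and they are uniform in $k$. Since $A=o(1)$, condition (2.4) holds for small $\varepsilon$. Also $B=o(1)$, so the $Q$-norm is $1+o(1)$ times the Euclidean norm and is never smaller than it. Theorem 5.3 and (5.5) give

$$w^k=O(1),\qquad v^k=O(k^{-1/2}),\qquad\sum_k\|v^k\|_Q^2=O(1).\tag{6.4}$$

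*Step 2: the iterate at time $T_j$.* Fix $j\in\{0,\dots,l\}$. We establish three facts.

(i) *For $i>j$ and $k\le T_j$, both $x_i^k$ and $\lambda_i^k$ are $o(1)$.* Row $i$ and column $i$ of $A$ are $O(\varepsilon_{j+1})$. So (6.3) shows that $\lambda_i^k-\lambda_i^{k-1}$ and $u_i^k-\nu s_i^k$ are $O(\varepsilon_{j+1})$. If $u_i^k>0$, then $s_i^k\le u_i^k$, and hence $u_i^k=O(\varepsilon_{j+1})$. It remains to sum over $k\le T_j$ and use $x_i^k>0$.

(ii) *For $1\le i\le j$ and $k\ge T_j$, $\langle a_i,x^k\rangle=o(1)$.* Indeed, $\varepsilon_i\langle a_i,x^k\rangle=e_i^k=O(T_j^{-1/2})$ by (6.4).

(iii) *The number $\sigma_j:=\langle c_j,x^{T_j}\rangle$ is at least $2^{-j/2}-o(1)$.* We have $Ac_j=O(\varepsilon_{j+1})$ and $\langle c_j,s^k\rangle\ge0$. So (6.3) gives $\langle c_j,(I+B)u^k\rangle\ge-O(\varepsilon_{j+1})$. Sum this over $k\le T_j$ and use $\langle c_j,f_0\rangle=2^{-j/2}$.

By (i) and (ii), $x^{T_j}=\sigma_jc_j+o(1)$. By (iii), the coordinates $0,\dots,j$ of $x^{T_j}$ are bounded away from zero. The corresponding entries of $s^{T_j}$ are therefore $O(T_j^{-1})$. Pairing (6.3) with $a_i$, for $1\le i\le j$, now gives

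$$\varepsilon_i\big(\lambda_i^{T_j}+h_i^{T_j}\big)=O(T_j^{-1/2}).$$

Hence $\lambda_i^{T_j}=o(1)$. Together with (i), this proves

$$w^{T_j}=(\sigma_jc_j,\,0)+o(1).\tag{6.5}$$

*Step 3: the steps between $T_{j-1}$ and $T_j$.* Let $j\ge1$. We claim that

$$S_j:=\sum_{T_{j-1}<k\le T_j}\|v^k\|_Q^2\ge\frac{\sigma_j^2}{36}-o(1).\tag{6.6}$$

Put $x':=\sigma_jc_j$ and $w':=(x',0)$. The angle between $c_{j-1}$ and $c_j$ is $\pi/4$. So (6.5) gives

$$\|w^{T_{j-1}}-w'\|_Q\ge\sigma_j/\sqrt2-o(1),\qquad\|w^{T_j}-w'\|_Q=o(1).$$

Let $k_0$ be the last index in $[T_{j-1},T_j]$ with $\|w^{k_0}-w'\|_Q>\sigma_j/3$, and consider $k_0<k\le T_j$. By (i) for the index $j$ and (ii) for the index $j-1$,

$$x^k=\langle c_j,x^k\rangle c_j+\langle a_j,x^k\rangle a_j+o(1).$$

The choice of $k_0$ gives $|\langle c_j,x^k\rangle-\sigma_j|+|\langle a_j,x^k\rangle|\le\sqrt2\,\sigma_j/3$. Since $|a_j|=c_j$ and $1-\sqrt2/3>1/2$, it follows that $x'\le2x^k$ entrywise for small $\varepsilon$. Therefore $\langle s^k,x'\rangle\le2\|u^k\|^2$.

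From (6.3) we compute

$$\langle v^k,w^k-w'\rangle_Q=\nu\|u^k\|^2-\nu\langle s^k,x'\rangle+\langle h^k,e^k\rangle-\langle\lambda^k+h^k,Ax'\rangle .$$

Here $\langle h^k,e^k\rangle\ge-o(1)\|v^k\|_Q^2$, because $\gamma>1$ and $A=o(1)$. The last term is $O(\varepsilon_{j+1})$. Consequently,

$$\|w^k-w'\|_Q^2-\|w^{k-1}-w'\|_Q^2=2\langle v^k,w^k-w'\rangle_Q-\|v^k\|_Q^2\ge-4\|v^k\|_Q^2-O(\varepsilon_{j+1}).$$

Summing over $k_0<k\le T_j$ gives $4S_j\ge\sigma_j^2/9-o(1)$, which is (6.6).

*Step 4: growth.* Sum the reverse inequalities of Lemma 4.2 over the blocks $I_p$ between $T_{j-1}$ and $T_j$. The errors add up to $O(T_{j-1}^{-1/3})=o(1)$. By (6.4), the terms containing $B$ also add up to $o(1)$. With sums over $T_{j-1}<k\le T_j$, and using (6.5), we obtain

$$S_j\le2\sum\|u^k\|^2+o(1),\qquad\sigma_j^2-\sigma_{j-1}^2\ge2\kappa\sum\|u^k\|^2-o(1).$$

By (6.6), $\sigma_j^2-\sigma_{j-1}^2\ge\kappa\sigma_j^2/36-o(1)$. Hence

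$$\sigma_j^2\ge e^{\kappa/36}\sigma_{j-1}^2-o(1).$$

Since $\sigma_0\ge1-o(1)$, we get $\sigma_l\ge e^{\kappa l/72}-o(1)$.

Now $Ac_l=0$, so (6.3) shows that $\langle c_l,(I+B)x^k\rangle$ is nondecreasing for all $k$. Thus $\|w^\infty\|_Q\ge\sigma_l-o(1)$. As $\|w^0\|_Q=1+o(1)$, inequality (6.1) holds for small $\varepsilon$.

*Step 5: the step lengths.* Let $\Gamma$ be the left-hand side of (6.2). Then

$$\sum_{k\in I_p}\|v^k\|_Q^2\le\min\{\Gamma^2,\ \eta_pM_\infty^2\}\le\Gamma M_\infty\sqrt{\eta_p}.$$

Iterating (4.3) and using Lemma 5.2 gives $M_\infty^2\le C\|w^0\|_Q^2+C\kappa l\,\Gamma M_\infty$. Therefore

$$M_\infty\le C\|w^0\|_Q+C\kappa l\,\Gamma .$$

By (6.1), $M_\infty\ge e^{\kappa l/80}\|w^0\|_Q$. This yields (6.2) once $\kappa l$ exceeds a constant. ■

**Remark 6.2.** In Theorem 6.1, the $Q$-distance from $w^0$ to $\Omega^*$ is at most $\|w^0\|_Q$. So the limit lies at least $e^{\kappa l/80}-1$ times farther from $w^0$ than the nearest saddle point does.

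**Remark 6.3.** When $\mu(\gamma-1)>1$, convergence is a finite-dimensional phenomenon. For $\theta\equiv0$ and $b=0$ the scheme is positively homogeneous, so the $l$-th example can be scaled to have $\|w^0\|_Q=e^{-\kappa l/160}$. The direct sum of these examples over $l\ge m$ is a feasibility problem in $\ell^2$. It has bounded operators $A_i$ satisfying (2.4) and a square-summable starting point. By Lemmas 3.2 and 3.3, each iterate is square-summable. By (6.1), the sequence of iterates is unbounded.

## 7. Conclusions

We determined how the logarithmic weight $\mu$ and the relaxation factor $\gamma\in(0,2)$ interact in the ALM with full Jacobian decomposition and LQP regularization. Under condition (2.4), the exact scheme converges for every $\mu>0$. Its iterates and its non-ergodic $O(1/t)$ rate admit dimension-free bounds if and only if $\mu(\gamma-1)\le1$. Beyond this threshold, the logarithm of the worst-case constant is of order $\kappa l$ for large $l$.

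The instances in the lower bound are extremely ill-conditioned, and their growth takes very many iterations. Estimate (5.4) limits the growth during the first $t$ iterations to a factor $Ct^{C\kappa}$. We have not shown that this dependence on $t$ is attained.

## References

[1] N. Alon. Problems and results in extremal combinatorics, I. *Discrete Math.*, 273:31–53, 2003.

[2] A. Auslender and M. Teboulle. Entropic proximal decomposition methods for convex programs and variational inequalities. *Math. Program.*, 91:33–47, 2001.

[3] A. Auslender, M. Teboulle, and S. Ben-Tiba. A logarithmic-quadratic proximal method for variational inequalities. *Comput. Optim. Appl.*, 12:31–40, 1999.

[4] C. H. Chen, M. Li, and X. M. Yuan. Further study on the convergence rate of alternating direction method of multipliers with logarithmic-quadratic proximal regularization. *J. Optim. Theory Appl.*, 166:906–929, 2015.

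[5] W. Deng, M. J. Lai, Z. M. Peng, and W. T. Yin. Parallel multi-block ADMM with $o(1/k)$ convergence. *J. Sci. Comput.*, 71:712–736, 2017.

[6] B. S. He, L. S. Hou, and X. M. Yuan. On full Jacobian decomposition of the augmented Lagrangian method for separable convex programming. *SIAM J. Optim.*, 25:2274–2312, 2015.

[7] B. S. He, F. Ma, and X. M. Yuan. Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems. *IMA J. Numer. Anal.*, 40:1188–1216, 2020.

[8] B. S. He, H. K. Xu, and X. M. Yuan. On the proximal Jacobian decomposition of ALM for multiple-block separable convex minimization problems and its relationship to ADMM. *J. Sci. Comput.*, 66:1204–1217, 2016.

[9] B. S. He and X. M. Yuan. On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. *Numer. Math.*, 130:567–577, 2015.

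[10] M. Li and X. M. Yuan. The augmented Lagrangian method with full Jacobian decomposition and logarithmic-quadratic proximal regularization for multiple-block separable convex programming. *SMAI J. Comput. Math.*, 4:81–120, 2018.

[11] P.-L. Lions and C. Villani. Régularité optimale de racines carrées. *C. R. Acad. Sci. Paris Sér. I*, 321:1537–1541, 1995.

[12] P. J. S. Silva and J. Eckstein. Double-regularization proximal methods, with complementarity applications. *Comput. Optim. Appl.*, 33:115–156, 2006.

[13] M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 7:323–345, 1999.

[14] X. M. Yuan and M. Li. An LQP-based decomposition method for solving a class of variational inequalities. *SIAM J. Optim.*, 21:1309–1318, 2011.
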